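\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Square-Root Law for Finding the Source\\ of an Arbitrary Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many vertices a network cascade can reach before its source is located from noisy observations, assuming only that it advances by at most one edge per time step. Suppose there are $n$ candidate sources and the signals have strength $\eps$. On any graph of bounded degree we construct a single rule whose error is $O(1/\eps)$ under all dynamics, including those that react to the signals. The number of affected vertices when it stops is governed by the square root of the volume of a ball of radius $O(1/\eps)$. In lattices of dimension $d\ge3$ both guarantees are optimal, and the minimax cost is of order $\eps^{-d/2}\log n+\eps^{-(d+1)/2}\sqrt{\log n}$. In the plane it is of order $\log n/\log\log n$ at a fixed noise level. The lower bounds come from a random fractal cascade, and they hold even if the monitor knows its law.
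\end{abstract}

\section{Introduction}

A monitor who wants to trace an outbreak or a computer worm to its origin often has only weak evidence, such as occasional and unreliable tests. Sridhar and Poor \cite{SP21} posed the problem of deciding when to stop collecting this evidence, paying for both the estimation error and the number of affected vertices. Their cascade advances at full speed in every direction. In the $d$-dimensional lattice with $n$ candidate sources, their optimal rule stops when order $(\log n)^{d/(d+1)}$ vertices are affected. They left other dynamics and other graphs open. A monitor rarely knows the dynamics, however, and malware may be designed to evade it. One would therefore like a guarantee that holds for all dynamics at once.

This paper gives such a guarantee on every graph of bounded degree and shows that it is the best possible in lattices. For $d\ge3$ and signal strength $\eps$, the optimal worst-case cost is of order
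\begin{equation}\label{eq:headline}
\eps^{-d/2}\Big(\log n+\sqrt{\eps^{-1}\log n}\Big),
\end{equation}
uniformly in $\eps$ and $n$, once $n$ exceeds a fixed power of $1/\eps$. By comparison, the full-speed cascade becomes visible when it has order $(\eps^{-1}\log n)^{d/(d+1)}$ vertices. The fastest cascade is thus far from the worst. The worst one sends out thin random filaments for about $1/\eps$ steps and then thickens them abruptly.

\subsection{A model of arbitrary cascades with noisy observations}

Let $G$ be an infinite connected graph with degrees at most $\Delta$, and let $\cN_u(r)$ be the ball of radius $r$ around $u$. The source $v_0$ lies in a known connected set $V_n$ of $n$ vertices. A \emph{cascade} is an increasing sequence of sets $A_0=\{v_0\},A_1,\dots$ in which every vertex of $A_{t+1}\setminus A_t$ has a neighbor in $A_t$. The set $A_t$ may depend on private randomness and on all signals before time $t$. Given these, the signals at time $t$ are independent, with
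$$
y_u(t)\sim\begin{cases}Q_0 & u\notin A_t,\\ Q_1 & u\in A_t.\end{cases}
$$
A cascade that does not depend on the signals is \emph{oblivious}. The model includes the cascade $A_t=\cN_{v_0}(t)$ of \cite{SP21}, as well as the discrete-time susceptible-infected, independent cascade and threshold models.

Let $q_0,q_1$ be densities of $Q_0\ne Q_1$. We measure the signal strength by
$$
\eps:=\int\frac{(q_1-q_0)^2}{q_0+q_1}\in(0,2].
$$
The upper bounds need no further assumption. For the lower bounds we fix a constant $B$ and assume that
\begin{equation}\label{eq:B}
\chi^2:=\int\frac{(q_1-q_0)^2}{q_0}\le B\eps .
\end{equation}
For example, suppose each vertex is tested with probability $p$ at each step, and a test errs with probability $\delta<1/2$. Then $\eps=2p(1-2\delta)^2$ and we may take $B=1/\delta$. Gaussian mean shifts of bounded size also satisfy \eqref{eq:B}.

\subsection{Formulation as a minimax problem}

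Let $\cF_t$ be generated by the signals up to time $t$. A \emph{rule} is a stopping time $T$ together with an $\cF_T$-measurable vertex $\hat v$. We study
\begin{equation}\label{eq:risk}
R^*:=\inf_{T,\hat v}\ \sup_{\text{cascades}}\E\big[\dist(v_0,\hat v)^2+|A_T|\big].
\end{equation}
In lattices the expectation is, up to constants, the squared Euclidean objective of \cite{SP21}. Our lower bound on $|A_T|$ uses one oblivious cascade with a uniformly distributed source. It therefore applies also to the Bayes-optimal rule designed for that cascade.

\subsection{Related work}

Source estimation from a noiseless snapshot goes back to Shah and Zaman \cite{SZ11}. For noisy time series, Sridhar and Poor \cite{SP21,SP23} treat the full-speed cascade on lattices and regular trees, and \cite{SP23} uses a multiscale search. The closest guarantee to ours is due to Sridhar, Routtenberg and Poor \cite{SRP23}. They consider continuous-time susceptible-infected cascades with rates bounded above and below, and stop after polylogarithmically many infections on a broad class of graphs. In lattices they obtain $O((\log n)^{d/(d+1)})$ infections and error $O((\log n)^{1/(d+1)})$. Their statistic relies on the cascade filling a ball of linearly growing radius. Zou, Veeravalli, Li and Towsley \cite{ZVLT20} allow unknown propagation, but study the detection delay in a fixed network.

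Our tools come from the detection of hidden structures. Scans over connected sets and space-time clusters appear in \cite{ACD11}, and lower bounds through the overlap of two independent copies are standard \cite{ABDL10}. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ08} hid a single static path by means of the unpredictable walks of Benjamini, Pemantle and Peres \cite{BPP98} and H\"aggstr\"om and Mossel \cite{HM98}; see also \cite{CZ18}. We use such walks to connect the cubes of Mandelbrot's fractal percolation \cite{M74}. The term square-root law is borrowed from covert communication \cite{BGT13}. Covert adversaries in quickest change detection are studied in \cite{RNT26}.

\section{Deriving a rule for arbitrary dynamics}\label{sec:upper}

Define $\vol(r):=\max\{r^2,\sup_u|\cN_u(r)|\}$. In this section $C$ denotes a constant depending only on $\Delta$, whose value may change from line to line.

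\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, if $n\ge\vol(C/\eps)$, one rule satisfies
$$
\E[\dist(v_0,\hat v)^2]\le C\eps^{-2},\qquad
\E|A_T|\le C\sqrt{\vol(C/\eps)}\,\Big(\log n+\sqrt{\eps^{-1}\log n}\Big)
$$
for every cascade. If $G=\Z^2$, the second bound may be divided by $\log(2+\eps\log n)$.
\end{theorem}

The bound has the following interpretation. A vertex that has been affected for order $1/\eps$ steps supplies enough evidence to pay for a search over connected sets. The old part of an unnoticed cascade is therefore small. The young part lies within distance $O(1/\eps)$ of the old part, and we detect it by adding up the current signals over this whole region. The noise in that sum produces the square root.

We now describe the rule. Let $\psi=(q_1-q_0)/(q_1+q_0)$. Then $|\psi|\le1$, and
$$
\E_{Q_1}\psi-\E_{Q_0}\psi=\eps=\E_{Q_0}\psi^2+\E_{Q_1}\psi^2 .
$$
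For a finite set $S$ of vertex-time pairs, put
$$
a(S):=|\{(x,t)\in S:x\in A_t\}|,\qquad
\hat a(S):=\frac1\eps\sum_{(x,t)\in S}\big(\psi(y_x(t))-\E_{Q_0}\psi\big).
$$
If $S$ is ordered by time, $\eps(\hat a(S)-a(S))$ is a sum of martingale differences, each bounded by $2$ and of conditional variance at most $\eps$. Bernstein's inequality for martingales \cite{F75} gives, for deterministic $S$,
\begin{equation}\label{eq:bernstein}
\p\big(|\hat a(S)-a(S)|\ge b\big)\le2\exp\Big(-\frac\eps4\min\{b^2/|S|,\,b\}\Big).
\end{equation}

Let $K\ge4$ be a large constant, to be chosen in Lemma \ref{lem:reliable}, and set
$$
w=\lceil K/\eps\rceil,\qquad \nu=\vol(3w),\qquad \theta=\min\{w,\log n\},\qquad M=\sqrt{\nu w\theta}.
$$
The hypothesis of the theorem lets us assume $n\ge\nu$. Then
\begin{equation}\label{eq:params}
\theta\ge1,\qquad M\ge w\theta,\qquad \log\nu\le C\theta,
\end{equation}
where $C$ does not depend on $K$. The \emph{levels} are $k=1,4,16,\dots$, and $k_*$ is the least level with $k_*\theta\ge\log n$.

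The \emph{rod} with index $(x,j)$ is the set $\{x\}\times\{jw,\dots,(j+1)w-1\}$. A \emph{window of level $k$} is a nonempty set of vertex-time pairs, all at times less than $kw^2$, of one of two types.
\begin{itemize}
\item A \emph{narrow} window is a union of rods whose indices are among the vertices of a walk with at most $2kw$ vertices in the Cartesian product $G\times\Z_{\ge0}$. Its \emph{target} is $kw^2$.
\item A \emph{wide} window is a set $\big(\bigcup_{i=1}^{2k}\cN_{x_i}(3w)\big)\times\{t\}$ with $\dist(x_i,x_{i+1})\le w$ for all $i<2k$. Its \emph{target} is $kM$.
\end{itemize}
In both cases any two vertices of the window are within distance $7kw$. A window $S$ \emph{ends} at the last time it contains, and it \emph{rings} if $\hat a(S)$ is at least half its target. The rule has two stages, with ties broken in a fixed order.

\medskip\noindent\textbf{Stopping.} Let $T$ be the earliest end time of a ringing window that has some level $k\ge k_*$ and lies within distance $10kw$ of $V_n$. Among such windows ending at $T$, select one of the lowest level $k_0$, and let $u_{k_0}$ be one of its vertices.

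\medskip\noindent\textbf{Refinement.} For $k=k_0/4,k_0/16,\dots,1$, consider the ringing windows of level $k$ that lie in $\cN_{u_{4k}}(50kw)$ and end by time $T$. Select one that ends first, and let $u_k$ be one of its vertices. If there is none, set $u_k=u_{4k}$. Output $\hat v=u_1$.

\medskip
For the analysis we condition on $v_0$. Call a window $S$ \emph{accurate} if $|\hat a(S)-a(S)|$ is less than a quarter of its target. An accurate window rings if $a(S)$ reaches its target, and it rings only if $a(S)$ exceeds a quarter of its target. For $k<k_*$, let $\cE_k$ be the event that all windows of level $k$ within distance $90kw$ of $v_0$ are accurate. For $k\ge k_*$, define $\cE_k$ in the same way with $V_n$ in place of $v_0$.

\begin{lemma}\label{lem:reliable}
If $K=K(\Delta)$ is large enough, then $\p(\cE_k^c)\le e^{-3k\theta}$ for every level $k$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$. A ball of radius $3wm$ has at most $\nu^m$ vertices. By \eqref{eq:params} and the choice of $k_*$, the region defining $\cE_k$ therefore has at most $e^{Ck\theta}$ vertices.

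Counting walks and their subsets shows that the region contains at most $e^{Ckw}$ narrow windows. Each has $|S|\le2kw^2$, so by \eqref{eq:bernstein} it is inaccurate with probability at most $2e^{-Kkw/128}$.

The region contains at most $e^{Ck\theta}\,kw^2\,\nu^{2k}\le e^{C'k\theta}$ wide windows. Each has $|S|\le2k\nu$, so by \eqref{eq:bernstein} and \eqref{eq:params} it is inaccurate with probability at most $2e^{-Kk\theta/128}$. Since $1\le\theta\le w$, a union bound finishes the proof.
\end{proof}

The next lemma is deterministic. It says that a cascade meets the target of some window before it grows large.

\begin{lemma}\label{lem:geometry}
For every realization of the cascade and every level $k$, there is a time $t_k<kw^2$ with the following properties.
\begin{enumerate}
\item[(i)] $|A_t|<kM$ for $t<t_k$, and $|A_{t_k}|\le(\Delta+1)kM$.
\item[(ii)] $A_{t_k}\subseteq\cN_{v_0}(3kw)$.
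\item[(iii)] For some window $S$ of level $k$ ending by time $t_k$, $a(S)$ is at least its target.
\item[(iv)] If $G=\Z^2$, then $|A_{t_k}|\le Ckw^2/\log(2+k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that a connected set $F$ is the range of a walk with at most $2|F|$ vertices, obtained by traversing a spanning tree.

Let $j$ be the least integer with $\sum_{i=0}^j|A_{iw}|\ge kw$, so that $1\le j\le kw-1$. Let $t_k$ be the smaller of $(j+1)w-1$ and the first time at which $|A_t|\ge kM$. Then $t_k\ge1$, and (i) follows from $|A_{t+1}|\le(\Delta+1)|A_t|$. The connected set $F=A_{(j-1)w}$ has fewer than $kw$ vertices, and $A_{t_k}$ lies within distance $2w$ of it. This gives (ii).

For (iii), suppose first that $|A_{t_k}|\ge kM$. Take every $w$-th vertex of a walk covering $F$. The balls of radius $3w$ around these at most $2k$ vertices cover $A_{t_k}$, so they form the required wide window at time $t_k$. Otherwise $t_k=(j+1)w-1$. The set $\{(x,i):x\in A_{iw},\ i\le j\}$ is connected in $G\times\Z_{\ge0}$, and so it has a connected subset of exactly $kw$ points. The corresponding rods are affected throughout. They form a narrow window with $a(S)=kw^2$.

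For (iv), put $N=|A_{t_k}|$ and note that $t_k\ge\sqrt N/3$. Let $1\le s\le\sqrt N/8$. The balls of radius $2s$ around every $s$-th vertex of a walk covering $A_{t_k-s}$ cover $A_{t_k}$. Hence $N\le(2|A_{t_k-s}|/s+1)\,25s^2$, which gives $|A_{t_k-s}|\ge N/(100s)$. For each integer $2\le m\le\sqrt N/(8w)$ there is one $i\ge0$ with $t_k-iw\in[(m-1)w,mw)$, and this $i$ is less than $j$. Therefore
$$
kw>\sum_{i<j}|A_{iw}|\ge\frac{N}{100w}\sum_{2\le m\le\sqrt N/(8w)}\frac1m .
$$
So $x=N/w^2$ satisfies either $x\le C$ or $x\log x\le Ck$, and (iv) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:geometry}(ii), a window of level $k$ that ends by time $t_k$ and has $a(S)>0$ lies in $\cN_{v_0}(10kw)$. This applies to the window of Lemma \ref{lem:geometry}(iii), which therefore rings on $\cE_k$. In particular, $T\le t_k$ on $\cE_k$ for each $k\ge k_*$, and $T$ is almost surely finite.

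\emph{The number of affected vertices.} Let $N_k$ be the smallest upper bound on $|A_{t_k}|$ given by Lemma \ref{lem:geometry}. The ratio $N_k/k$ is nonincreasing. Considering the least $k\ge k_*$ for which $\cE_k$ holds, we get
$$
\E|A_T|\le N_{k_*}+\sum_{k\ge k_*}N_{4k}\,\p(\cE_k^c)\le CN_{k_*}.
$$
Since $k_*\le4\theta^{-1}\log n$, we have $k_*M\le4\sqrt\nu\max\{\log n,\sqrt{w\log n}\}$. This is the general bound. In $\Z^2$ the additional logarithm is bounded when $\log n\le w$. When $\log n>w$, we have $k_*\asymp\eps\log n$ and the claim follows from (iv).

\emph{The error.} Let $k\le k_0$, and suppose $\cE_{k'}$ holds at all levels $k\le k'\le k_0$. We claim that an accurate window of level $k$ is selected and that it ends by time $t_k$. Since it rings, it then has $a(S)>0$, and so $\dist(u_k,v_0)\le10kw$.

For $k=k_0$ the claim follows from $T\le t_{k_0}$. Assume it holds at level $4k$, for a window $S$ ending at time $t\le T$. The ball searched at level $k$ contains $\cN_{v_0}(10kw)$ and the vertices of $S$, and it is contained in $\cN_{v_0}(90kw)$. It suffices to find in this ball a ringing window of level $k$ that ends by time $\min\{T,t_k\}$.

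If $t\ge t_k$, the window of Lemma \ref{lem:geometry}(iii) will do. If $t<t_k$, then $|A_t|<kM$. An accurate wide window of level $4k$ cannot ring at such a time, so $S$ is narrow. Cut its walk into four walks with at most $2kw$ vertices each, and partition its rods accordingly. One part has $\hat a\ge kw^2/2$. It ends before $t_k<kw^2$, so it is a ringing window of level $k$. This proves the claim.

If every $\cE_k$ holds, the error is at most $10w$. Otherwise let $k$ be the highest level at which $\cE_k$ fails, which exists almost surely. The refinement steps at levels $k$ and below move the estimate by at most $67kw$ in total. If $k<k_0$, the claim at level $4k$ bounds the error by $110kw$. If $k\ge k_0$, then $k\ge k_*$, and the error is at most $n+110kw\le e^{k\theta}+110kw$. Thus
\[
\E[\dist(v_0,\hat v)^2]\le100w^2+\sum_k\big(e^{k\theta}+110kw\big)^2e^{-3k\theta}\le Cw^2. \qedhere
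\]
\end{proof}

\section{Worst-case analysis in lattices and trees}\label{sec:lower}

From now on we assume \eqref{eq:B}, and $V_n$ is a ball around the origin. The positive constants $c,C,n_0$ depend only on the graph and on $B$. We say that a cascade \emph{hides $N$ vertices} if, for every stopping time $T$ and every $\cF_T$-measurable list $\hat S$ of at most $\sqrt n$ vertices,
$$
\p\big(v_0\in\hat S\ \text{ and }\ |A_T|<N\big)\le n^{-1/8}.
$$
In words, the monitor cannot even narrow the source down to $\sqrt n$ suspects before $N$ vertices are affected. Let $\Phi$ be the quantity \eqref{eq:headline} when $d\ge3$, and that quantity divided by $\log(2+\eps\log n)$ when $d=2$.

\begin{theorem}\label{thm:lattice}
Let $G=\Z^d$ with $d\ge3$, and let $n\ge\max\{n_0,\eps^{-d(d+1)}\}$.
\begin{enumerate}
\item[(a)] One rule has $\E|A_T|\le C\Phi$ and $\E[\dist(v_0,\hat v)^2]\le C\eps^{-2}$ for every cascade.
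\item[(b)] Some oblivious cascade with source uniform in $V_n$ hides $c\Phi$ vertices.
\item[(c)] If $\eps\le c$, there is an oblivious cascade for which every estimator has $\dist(v_0,\hat v)\ge c/\eps$ with probability at least $1/4$, even if it uses the signals at all times.
\end{enumerate}
The same statements hold for $d=2$, with the bound in (b) divided by $\log^2(2+1/(\eps\log n))$ and the bound in (c) divided by $\log^2(1/\eps)$.
\end{theorem}

\begin{corollary}\label{cor:risk}
Let $n$ be as in Theorem \ref{thm:lattice}. If $d\ge3$, or if $d=2$ and $\eps\log n\ge1$, then $c\Phi\le R^*\le C\Phi$. In particular, for fixed $Q_0$ and $Q_1$,
$$
R^*\asymp\log n\quad(d\ge3),\qquad R^*\asymp\frac{\log n}{\log\log n}\quad(d=2).
$$
\end{corollary}

\begin{proof}
In these cases $\eps^{-2}\le C\Phi$, so (a) gives the upper bound. For the lower bound, apply (b) to the list $\hat S=\cN_{\hat v}(n^{1/(2d)}/3)$. With probability at least $1-n^{-1/8}$ the cost is at least $\min\{c\Phi,n^{1/d}/9\}$. The assumption on $n$ gives $\Phi\le Cn^{1/d}$.
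\end{proof}

On regular trees the bound of Theorem \ref{thm:upper} is $e^{O(1/\eps)}\log n$. The exponential dependence on $1/\eps$ is also necessary.

\begin{theorem}\label{thm:tree}
Let $G$ be a regular tree of degree at least $3$, and let $n\ge n_0$. Some oblivious cascade with source uniform in $V_n$ hides $c\,e^{c/\eps}\log n$ vertices.
\end{theorem}

The proofs rest on the overlap of two independent copies of a cascade. A prime always denotes an independent copy. For a random finite set $X$ and a random variable $Y\ge0$, write
$$
\Psi_\beta(X):=\log\E\,e^{\beta|X\cap X'|},\qquad \|Y\|_*:=\inf\{s>0:\E\,e^{Y/s}\le2\}.
$$
By convexity,
\begin{equation}\label{eq:convex}
\E\,e^{uY/s}\le1+u\qquad\text{if }\|Y\|_*\le s\text{ and }0\le u\le1 .
\end{equation}
Conditioning $X$ on an event of probability $p$ increases $\Psi_\beta(X)$ by at most $2\log(1/p)$. The \emph{trace} of a cascade up to time $\tau$ is $\{(x,t):x\in A_t,\ t\le\tau\}$.

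\begin{lemma}\label{lem:second}
Let $G$ be vertex-transitive. Suppose an oblivious cascade from a fixed vertex has $|A_\tau|\ge N$ almost surely at a deterministic time $\tau$, and that its trace $X$ up to $\tau$ has $\Psi_{B\eps}(X)\le\frac14\log n$. Then this cascade, moved to a uniform source in $V_n$, hides $N$ vertices.
\end{lemma}

\begin{proof}
Under $\p_\emptyset$ let all signals be independent with law $Q_0$. Let $L_v$ be the likelihood ratio on $\cF_\tau$ of the cascade from $v$ against $\p_\emptyset$. Expanding the square gives
$$
\E_\emptyset L_v^2=\E(1+\chi^2)^{|X\cap X'|}\le n^{1/4}.
$$
The events $D_v=\{T\le\tau,\ v\in\hat S\}$ lie in $\cF_\tau$, and $\sum_v\p_\emptyset(D_v)\le\sqrt n$. Since $|A_T|<N$ forces $T\le\tau$, the Cauchy--Schwarz inequality bounds the probability in question by
\[
\frac1n\sum_{v\in V_n}\E_\emptyset[L_v;D_v]\le n^{1/8}\Big(\frac1n\sum_{v\in V_n}\p_\emptyset(D_v)\Big)^{1/2}\le n^{-1/8}. \qedhere
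\]
\end{proof}

A straight path overlaps a copy of itself along its whole length. The next lemma gives a path of comparable length whose overlap is bounded when $d\ge3$. Set $\kappa_i=1$ if $d\ge3$, and $\kappa_i=(1+i)^2$ if $d=2$.

\begin{lemma}\label{lem:path}
Let $\ell=2^i$ with $i\ge0$. There is a random walk $\gamma$ in $\Z^d$ from $0$ to $\ell e_1$, with at most $3\ell$ steps and contained in $[0,\ell]\times[0,\ell/2]^{d-1}$, whose range satisfies $\big\||\gamma\cap\gamma'|\big\|_*\le C\kappa_i$.
\end{lemma}

The main step is to assemble such paths into a large cascade with small overlap.

\begin{lemma}\label{lem:stealth}
Let $G=\Z^d$ with $d\ge2$, and let $n\ge n_0$. There is a cascade satisfying the hypotheses of Lemma \ref{lem:second}, with $N$ equal to the bound in Theorem \ref{thm:lattice}(b).
\end{lemma}

To see where the exponents come from, spread $N$ vertices evenly at random over a cube of side $1/\eps$. Two copies share about $N^2\eps^d$ vertices, and Lemma \ref{lem:second} permits an overlap of order $\eps^{-1}\log n$. This suggests $N\asymp\eps^{-(d+1)/2}\sqrt{\log n}$. The difficulty is that the set must be grown along edges from one vertex, and every earlier stage also emits signals. We arrange for the whole history to cost only a constant times as much as the last step. When $\log n$ exceeds $1/\eps$, we use about $\eps\log n$ such cubes. Lemmas \ref{lem:path} and \ref{lem:stealth} are proved in the appendices.

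\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Part (a) is Theorem \ref{thm:upper}, since $\vol(C/\eps)\le C'\eps^{-d}\le n$. Part (b) follows from Lemmas \ref{lem:second} and \ref{lem:stealth}.

For (c), let $\eta>0$ be a small constant, and let $\ell=2^i$ be maximal with $\ell\kappa_i\le\eta/\eps$. Choose the source uniformly from the two points $\pm\ell e_1\in V_n$. In its first $3\ell$ steps, the cascade follows a path $\gamma$ from Lemma \ref{lem:path} (reflected if necessary) to the origin. Afterwards $A_t=\gamma\cup\cN_0(t-3\ell)$. From time $6\ell$ on, the ball contains $\gamma$.

Let $\p_\pm$ be the two resulting laws of all the signals. Let $\p_*$ be the law under which the signals with distribution $Q_1$ are exactly those in the balls $\cN_0(t-3\ell)$, $t\ge3\ell$. As in Lemma \ref{lem:second}, and using \eqref{eq:convex},
$$
\chi^2(\p_\pm\,\|\,\p_*)\le\E\exp\big(6\ell B\eps|\gamma\cap\gamma'|\big)-1\le\tfrac14
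$$
if $\eta$ is small. Each of $\p_\pm$ is then within total variation distance $1/4$ of $\p_*$, so every test between them errs with probability at least $1/4$. Hence $\dist(v_0,\hat v)\ge\ell$ with at least this probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Let the degree be $b+1$, and let $W=\lfloor\eta/\eps\rfloor$ for a small constant $\eta$. The cascade runs at full speed for $g\ge1$ steps. For $W$ further steps, each newly affected vertex affects each of its $b$ outward neighbors independently with probability $b^{-2/3}$.

Two copies share the ball of radius $g$. Beyond each boundary vertex they also share part of an independent Galton--Watson tree with bounded offspring of mean $b^{-1/3}<1$. The total sizes $Y_i$ of these trees satisfy $\|Y_i\|_*\le C$. The trace up to time $g+W$ therefore has
$$
|X\cap X'|\le C(1+W)b^g+W\sum_iY_i,
$$
and $\Psi_{B\eps}(X)\le Cb^g$ for small $\eta$. The cascade itself branches with mean $b^{1/3}>1$. By the Paley--Zygmund inequality, its last generation has at least $b^{g+W/3}/2$ vertices with probability at least $c$. Condition on this event, take $b^g$ comparable to a small multiple of $\log n$, and apply Lemma \ref{lem:second}.
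\end{proof}

\section{Conclusion}

We have given one rule that locates the source of any cascade on a graph of bounded degree. It is optimal up to constants in lattices of dimension at least three, and in the plane when $\eps\log n\ge1$. Since the hard cascade has a fixed law, knowing the dynamics does not reduce the worst-case cost in these settings by more than a constant factor.

Several questions remain. In the plane with $\eps\log n<1$, our bounds on the number of affected vertices differ by a squared logarithm, and our planar bounds on the error have a similar gap. A logarithmic gap is also present in the results of \cite{ACHZ08,CZ18} for a single static path. Our rule searches exhaustively, and we make no claim about its running time. Finally, we do not know whether the square-root law is sharp on every transient vertex-transitive graph.

\appendix

\section{Useful properties of overlaps}

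The first lemma lets us ignore intersections between different parts of a cascade. It requires no independence among the parts.

\begin{lemma}\label{lem:split}
Let $X\subseteq X_1\cup\dots\cup X_p$ be random subsets of a fixed finite set. Let $\beta>0$, and let $\alpha_i>0$ satisfy $\sum_i\alpha_i\le1$. Then
$$
\Psi_\beta(X)\le\max_i\Psi_{\beta/\alpha_i^2}(X_i).
$$
\end{lemma}

\begin{proof}
Increasing the weights only decreases the right side, so assume $\sum_i\alpha_i=1$. Define the vectors $f_i=\mathbf 1_{X_i}/\alpha_i$ and $f=\sum_i\alpha_if_i\ge\mathbf 1_X$. By convexity of the squared Euclidean norm,
\begin{align*}
\E\langle f,f'\rangle^m=\big\|\E f^{\otimes m}\big\|_2^2
&\le\sum_{i_1,\dots,i_m}\alpha_{i_1}\cdots\alpha_{i_m}\big\|\E[f_{i_1}\otimes\dots\otimes f_{i_m}]\big\|_2^2\\
&=\E\Big(\sum_i\alpha_i\langle f_i,f_i'\rangle\Big)^m .
\end{align*}
Multiply by $\beta^m/m!$, sum over $m$, and use convexity of the exponential. This gives $\E\,e^{\beta\langle f,f'\rangle}\le\sum_i\alpha_i\,\E\,e^{\beta\langle f_i,f_i'\rangle}$, which implies the claim.
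\end{proof}

\begin{lemma}\label{lem:branching}
Let $Z$ be the size of a given generation of a branching process with one ancestor. Suppose the offspring laws are binomial with means at least $3/2$; they may vary with the generation.
\begin{enumerate}
\item[(i)] $\p(Z\ge\E Z/2)\ge1/100$.
\item[(ii)] If $Y_1,Y_2,\dots\ge0$ are i.i.d., independent of $Z$, and $\|Y_1\|_*\le s$, then $\|Y_1+\dots+Y_Z\|_*\le12s\,\E Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on the number of generations that
\begin{equation}\label{eq:pgf}
\E(1+u)^Z\le1+b+12b^2\qquad\text{if }0\le b:=u\,\E Z\le1/12 .
\end{equation}
This is clear for $Z=1$. Suppose the first generation has mean $\mu\ge3/2$. Its generating function at $1+x$ is at most $e^{\mu x}$, so the induction hypothesis bounds the left side by
$$
\exp\big(\mu(b/\mu+12b^2/\mu^2)\big)\le e^{b+8b^2}\le1+b+12b^2 .
$$
The last step uses $b+8b^2\le2b\le1$ and $e^x\le1+x+x^2$ on $[0,1]$.

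Comparing the terms of order $u^2$ in \eqref{eq:pgf} gives $\E Z(Z-1)\le24(\E Z)^2$. Hence $\E Z^2\le25(\E Z)^2$, and (i) follows from the Paley--Zygmund inequality. For (ii), combine \eqref{eq:convex} and \eqref{eq:pgf} with $u=1/(12\,\E Z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
For $i=0$ take a single edge. For $i\ge1$ we adapt the construction of \cite{HM98}. Let $q=\min\{d-1,2\}$. For $0\le s\le i$, put $h_s=1/(i+1)$ if $d=2$, and $h_s=2^{-s/4}/7$ if $d\ge3$. In both cases $\sum_sh_s\le1$. Let the variables $U_{s,m}$ be independent and uniform on $[0,1]^q$, and define
$$
F(x)=\sum_{0\le z<x}\ \sum_{s=0}^ih_s\,U_{s,\lfloor z/2^s\rfloor},\qquad f(x)=\lfloor F(x)\rfloor ,
$$
where the floor is taken in each coordinate. The increments of $f$ lie in $\{0,1\}^q$.

For $x=1,\dots,\ell/2$, the walk moves from $(x-1,f(x-1))$ to $(x,f(x-1))$, and then in at most two steps to $(x,f(x))$. All other coordinates stay zero. The second half of the walk retraces the mirror image of the first half in the hyperplane $x_1=\ell/2$. The claims on length and location follow.

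Call $x\in\{1,\dots,\ell/2\}$ \emph{close} if $\|F(x)-F'(x)\|_\infty\le2$, and let $Y$ be the number of close points. Each hyperplane $x_1=x$ contains at most three vertices of $\gamma$, and the two walks can meet there only if $x$ is close. Hence $|\gamma\cap\gamma'|\le2+6Y$.

Let $0\le x<x+r\le\ell/2$. The interval $[x,x+r)$ contains a dyadic interval of length $2^s>r/4$. The variable attached to that interval does not enter $F(0),\dots,F(x)$, and it enters $F(x+r)$ with coefficient $h_s2^s$. Conditionally on all other variables, $x+r$ is therefore close with probability at most $(4/(h_s2^s))^q$. This is at most $Cr^{-3/2}$ if $d\ge3$, and at most $C(i+1)/r$ if $d=2$. In both cases the sum over $r\le\ell$ is at most $C\kappa_i$.

Summing over increasing $m$-tuples of close points gives $\E\binom Ym\le(C\kappa_i)^m$. So $\E(1+u)^Y\le2$ for $u=1/(2C\kappa_i)$, and the lemma follows.
\end{proof}

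\section{Constructing the hidden cascade}

In this section we prove Lemma \ref{lem:stealth}.

\medskip\noindent\textbf{Parameters.}
Let $\eta>0$ be a small constant, and let $W$ be the largest power of $2^d$ not exceeding $\max\{1,\eta/\eps\}$. Thus $W\asymp1/\eps$. Let $\Lambda\in[1,W]$ be a power of $2^d$, and let $k=2^{dg}$ for an integer $g\ge0$. We choose $\Lambda$ and $g$ at the end, in such a way that either $g=0$ or $\Lambda=W$.

Let $D\ge0$ be the largest integer with $\Lambda2^D\kappa_D\le W$, and define integers $0\le H\le J$ by
$$
2^J=\Lambda2^D,\qquad 2^{d(J-H)}=\Lambda .
$$
Then
\begin{equation}\label{eq:J}
2^J\kappa_D\le W<2^{J+1}\kappa_{D+1},\qquad\text{and}\qquad 2H-J=D\ \text{ if }d=2 .
\end{equation}
Let $I$ be the largest integer in $[0,H]$ for which
$$
z_0:=(3/2)^{H-I}\,2^{dI}\le W .
$$
The value $I=0$ qualifies, because $2^H\le W$. If $I<H$, maximality gives $z_0>2^{-d}W$. If $I=H$, then $z_0=2^{dJ}/\Lambda\ge2^{J+D}\ge cW$ by \eqref{eq:J}. In all cases,
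\begin{equation}\label{eq:z0}
cW\le z_0\le W .
\end{equation}

\medskip\noindent\textbf{The cascade.}
A \emph{$j$-cube} is a dyadic subcube of side $2^j$ of $\{0,\dots,2^{J+g}-1\}^d$. The whole cube is \emph{kept}. If $I<j\le H$, each of the $2^d$ children of a kept $j$-cube is kept independently with probability $\pi$, where $2^d\pi^2=3/2$. For all other $j$, every child of a kept $j$-cube is kept.

Each $j$-cube with $j\ge1$ carries a random \emph{frame}, independent of everything else. The lowest corners of its children are the vertices of a smaller cube, which has $d2^{d-1}$ edges of length $2^{j-1}$. Cut each of these edges into segments of length $2^{i(j)}$, where
$$
i(j)=\begin{cases}0 & j>J,\\ 2H-j & d=2\text{ and }H<j\le J,\\ j-1&\text{otherwise.}\end{cases}
$$
By \eqref{eq:J}, $0\le i(j)\le j-1$. The frame is obtained by replacing each segment with an independent walk from Lemma \ref{lem:path}, after translating and permuting coordinates. It stays inside its $j$-cube. Each of its vertices can be reached along the frame from the lowest corner of that cube in at most $3d2^{j-1}$ steps.

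The cascade starts at the origin. For $j=J+g,\dots,1$ in turn, it spends $3d2^{j-1}$ steps filling the frames of the kept $j$-cubes. This is possible because the lowest corner of a cube belongs to the frame of its parent. Let $\tau$ be the total duration. The cascade does not grow after time $\tau$. The stage that fills the frames of $j$-cubes, and all later stages, take place within the last $3d2^j$ times up to $\tau$.

\medskip\noindent\textbf{Its size.}
The set $A_\tau$ contains every kept $0$-cube. Since $z_0=2^{dH}\pi^{2(H-I)}$, the expected number of these is
$$
2^{d(J+g)}\pi^{H-I}=k\sqrt{2^{dJ}\Lambda z_0}.
$$
By Lemma \ref{lem:branching}(i) and \eqref{eq:z0}, with probability at least $1/100$,
\begin{equation}\label{eq:size}
|A_\tau|\ge c\,k\sqrt{2^{dJ}\Lambda W}.
\end{equation}

\medskip\noindent\textbf{Its overlap.}
We cover the trace $X$ by several sets. The \emph{class} of a walk in a frame records which of the $d2^{d-1}$ edges it belongs to, and the parity of its position along that edge. For fixed $j$, distinct walks of one class lie in disjoint deterministic boxes. Let $X_{j,\sigma}$ be the union of the walks of class $\sigma$ in the kept $j$-cubes, multiplied by the set of the last $3d2^j$ times up to $\tau$. These sets cover $X$.

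Let $X_0$ be the union of the sets $X_{j,\sigma}$ with $j>J$. It is deterministic, and it is empty if $g=0$. Put $\omega=1$ if $d\ge3$, and $\omega=1+g$ if $d=2$. Then
$$
|X_0|\le C\sum_{j=J+1}^{J+g}2^{d(J+g-j)}4^j\le CkW^2\omega .
$$
Since $\eps W\le C$, and $\Lambda=W$ whenever $g>0$, it follows that
\begin{equation}\label{eq:X0}
\Psi_{4B\eps}(X_0)\le Ck\Lambda\omega .
\end{equation}

Now let $1\le j\le J$. We claim that $|X_{j,\sigma}\cap X'_{j,\sigma}|$ is a sum of at most $k\Lambda$ independent variables, each with $\|\cdot\|_*\le Cs_j$, for the numbers $s_j$ below. We will use $\kappa_{a+b}\le\kappa_a\kappa_b$.

Suppose first that $H<j\le J$. All $j$-cubes are kept, and each walk contributes one variable. If $d\ge3$, a class has at most $k2^{d(J-j)}\le k\Lambda$ walks. If $d=2$, it has at most $k4^{J-j}2^{j-1-i(j)}=k\Lambda/2$ walks, and $i(j)=D+(J-j)$. By Lemma \ref{lem:path} and \eqref{eq:J}, the claim holds with
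$$
s_j=2^j\kappa_{i(j)}\le W\,2^{-(J-j)}\kappa_{J-j}.
$$

Suppose next that $j\le H$. Each of the $k\Lambda$ $H$-cubes contributes one variable. Inside an $H$-cube, the cubes kept in both copies form a branching process, whose offspring laws are binomial with mean $3/2$ or $2^d$. The expected number of common $j$-cubes is
$$
z_j=(3/2)^{H-j}\quad(I\le j\le H),\qquad z_j=2^{-dj}z_0\quad(j<I).
$$
Each $j$-cube holds at most one walk of class $\sigma$. By Lemmas \ref{lem:path} and \ref{lem:branching}(ii), the claim holds with $s_j=2^j\kappa_jz_j$. From \eqref{eq:J} we have $2^H\kappa_H\le W2^{-(J-H)}\kappa_{J-H}\le CW$. Together with \eqref{eq:z0}, this gives
$$
s_j\le CW(3/4)^{H-j}\quad(I\le j\le H),\qquad s_j\le W2^{-j}\kappa_j\quad(j<I).
$$

The three bounds on $s_j$ show that $\sum_{j=1}^J\sqrt{s_j}\le C\sqrt W$. Here and in the claim, the constants depend only on $d$. Give $X_0$ the weight $1/2$, and give $X_{j,\sigma}$ the weight $\alpha_j=c_0\sqrt{s_j/W}$. Choose $c_0=c_0(d)$ so that all the weights sum to at most $1$.

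If $J\ge1$, then $W>1$ and so $\eps W\le\eta$. We fix $\eta$ small enough that
$$
B\eps\,\alpha_j^{-2}\cdot Cs_j=CB\eps W/c_0^2\le1 .
$$
The claim then gives $\Psi_{B\eps/\alpha_j^2}(X_{j,\sigma})\le k\Lambda\log2$. By \eqref{eq:X0} and Lemma \ref{lem:split}, $\Psi_{B\eps}(X)\le Ck\Lambda\omega$.

We now condition the cascade on the event \eqref{eq:size}. This adds at most $2\log100$ to $\Psi_{B\eps}(X)$. The conditioned cascade satisfies \eqref{eq:size} almost surely, and for some constant $C_1$,
\begin{equation}\label{eq:total}
\Psi_{B\eps}(X)\le C_1k\Lambda\omega .
\end{equation}

\medskip\noindent\textbf{Choosing $\Lambda$ and $g$.}
Put $\lambda=(\log n)/(4C_1)$, and take $n_0$ so large that $\lambda\ge2^{d+1}$. This ensures $J+g\ge1$ in both cases below. By \eqref{eq:total}, the overlap hypothesis of Lemma \ref{lem:second} holds as soon as $k\Lambda\omega\le\lambda$.

If $\lambda\le W$, take $g=0$ and let $\Lambda$ be the largest power of $2^d$ not exceeding $\lambda$. Here $\eps\log n\le C$, so $\Phi\asymp\eps^{-(d+1)/2}\sqrt{\log n}$. By \eqref{eq:J} and \eqref{eq:size},
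$$
|A_\tau|\ge c\,(W/\kappa_{D+1})^{d/2}\sqrt{\lambda W}\ge c\,\Phi\,\kappa_{D+1}^{-d/2}.
$$
For $d\ge3$ the last factor is $1$. For $d=2$ we have $2^D\le W/\Lambda$, and hence $\kappa_{D+1}\le C\log^2(2+1/(\eps\log n))$, as required.

If $\lambda>W$, take $\Lambda=W$, so that $D=0$ and $2^J=W$. Let $g$ be maximal with $kW\omega\le\lambda$. Then $k\ge c\lambda/W$ for $d\ge3$, and $k\ge c\lambda/(W\log(2+\lambda/W))$ for $d=2$. Here $\eps\log n\ge c$, so \eqref{eq:size} gives
$$
|A_\tau|\ge c\,kW^{d/2+1}\ge c\,\Phi .
$$
This proves Lemma \ref{lem:stealth}. \qed

\end{document}
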